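\documentclass[conference,10pt]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\vep}{\varepsilon}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Rsd}{\mathcal{R}_{L,D}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\sh}{\hat{\mathbf{s}}}
\newcommand{\rd}{\mathbf{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ZG}{\mathbb{Z}_G}
\newcommand{\lcrit}{\ell_{\mathrm{crit}}}
\newcommand{\lacrit}{\tilde\ell_{\mathrm{crit}}}
\newcommand{\linter}{\ell_{\mathrm{inter}}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{Genome Assembly from an $L$-Spectrum with Erasures:
A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a circular genome is observed through one length-$L$ read
from each position, and that an adversary makes at most $D$ erasures per
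read and per base. Shomorony, Courtade and Tse proved that the reads
determine the genome once $L$ exceeds a critical length, which depends on
$D$ and on the exact and approximate repeats of the genome. They reduce
the problem to the noiseless case by constructing a perfect matching
between the genome and a candidate assembly. We obtain the same critical
length from one application of the pigeonhole principle. The argument
also yields a formula for a shorter, noiseless spectrum in terms of the
unassembled reads. We include a short proof of the classical noiseless
theorem, so no outside result is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A DNA sequencer does not output a genome. It outputs many fragments of
one, called \emph{reads}, whose locations must be inferred from their
overlaps. Repeats in the genome make this inference ambiguous unless the
reads are long enough to span them. Errors add to the difficulty, since
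they can hide the few bases that distinguish two similar regions. How much
extra read length makes up for a given number of errors, and why?

For error-free reads, the required length is known from the work of
Ukkonen \cite{Ukkonen} and Pevzner \cite{Pevzner}. A sequence $\s$ is
determined by its \emph{$L$-spectrum}, the multiset of its length-$L$
substrings, as soon as $L$ exceeds a value $\lcrit(\s)$ set by its
interleaved repeats. Bresler, Bresler and Tse \cite{BBT} carried this
analysis over to reads sampled at random locations.

Shomorony, Courtade and Tse \cite{SCT} studied the $L$-spectrum of a
circular sequence after an adversary has made up to $D$ erasures per read
and per base. Their main theorem says that $\s$ is still determined when
$L$ exceeds
\[
\lacrit(\s,D)=\min_{k\ge\lcrit(\s)}\bigl(k+D\cdot M_\s(D,k+1)\bigr),
\]
where $M_\s(D,\ell)$ is the largest number of length-$\ell$ substrings of
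$\s$ that lie in one Hamming ball of radius $D$. The work lies in showing
that every candidate sequence has the correct $(k+1)$-spectrum. In
\cite{SCT}, a candidate is described by a permutation of the reads. The
reads covering the copies of a word in the candidate are traced back
through this permutation and partitioned by their origin in $\s$. An
argument by contradiction shows that enough parts are large, and Hall's
theorem then matches the substrings of the two sequences.

In this paper we prove the same theorem without tracing reads from one
sequence to another. A word $\x$ of length $k+1$ fits inside a read at
$L-k$ offsets. For each offset, count the reads that show $\x$ there, up
to erasures. This count is never below the number of copies of $\x$ in
any candidate. It can exceed the number of copies in $\s$ only because of
a near-copy of $\x$ in $\s$. There are at most $M_\s(D,k+1)$ near-copies,
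and each interferes with at most $D$ offsets. Hence, if
$L-k>D\cdot M_\s(D,k+1)$, the count at some offset is exact.

The plan of reducing to the noiseless theorem comes from \cite{SCT}. So do
the observations that the per-read constraint limits confusion to
near-copies, and that the per-base constraint lets at most $D$ reads hide
a given mismatch. Our contribution is to count at a fixed offset, which
removes the permutation, the partition and the matching. Taking the
minimum of several overestimates is the idea of the Count-Min sketch
\cite{CM}, which has been applied to counting words in reads
\cite{khmer}; here offsets take the place of hash functions. The bound
that produces an exact count is of the kind used for superimposed codes
\cite{KS}. Our comparison is with the proof in \cite{SCT}, the only one we
have seen. We were unable to consult the later journal article
\cite{SCTj} by the same authors.

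Other work on noisy assembly restricts the sequence. For i.i.d.\ genomes,
the error-free limits found in \cite{MBT} persist under random noise below
a threshold \cite{MRTM}, and approximate reconstruction is possible under
adversarial edits \cite{GMR}. Codes whose words can be recovered from
noisy spectra are constructed in \cite{GM,MY}. The theorem considered here
applies to every circular sequence, but it assumes erasure errors and a
read from every position.

\section{Problem Setting}
\label{sec:setting}

We use the model of \cite{SCT}. The genome $\s$ is a circular sequence of
length $G$ over $\Sigma=\{a,c,g,t\}$. Its positions are integers modulo
$G$, and sequences that differ by a cyclic shift are regarded as equal. We
write $\s_i^\ell=(s[i],\dots,s[i+\ell-1])$. Symbols within a word or a
read are numbered from $0$.

\subsection{The $L$-Spectrum Read Model}

The $\ell$-spectrum $\Rs_{\ell,0}(\s)$ is the multiset of the $G$ words
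$\s_i^\ell$, $i\in\ZG$. It is specified by the multiplicities
\[
c_\s(\x)=\bigl|\{i\in\ZG:\s_i^\ell=\x\}\bigr|,\qquad \x\in\Sigma^\ell,
\]
which add up to $G$. In the absence of noise, the assembler is given
$\Rs_{L,0}(\s)$.

\subsection{Adversarial Erasure Model}

With noise, position $i$ yields a read $\rd_i=(r_i[0],\dots,r_i[L-1])$, in
which $r_i[j]$ is either $s[i+j]$ or the erasure symbol $\vep$. The
erasures are subject only to two constraints:
\begin{itemize}
\item[(a)] No read contains more than $D$ erasures.
\item[(b)] For each $i$, no more than $D$ of the observations
$r_{i-j}[j]$, $0\le j<L$, of the base $s[i]$ are erased.
\end{itemize}
The assembler receives the multiset $\Rsd(\s)$ of these $G$ reads, without
their positions. A circular sequence $\sh\in\Sigma^G$ is \emph{consistent}
with $\Rsd(\s)$ if it can give rise to the same multiset under these
rules. The problem posed in \cite{SCT} is the following.

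\begin{question}
\label{q:main}
Given $\s$ and $D$, how long must the reads be so that no choice of
erasures makes a second sequence consistent with $\Rsd(\s)$?
\end{question}

\section{Assembly in the Noiseless Case}
\label{sec:noiseless}

Two positions $(p,q)$ form a \emph{repeat} of length $\ell$ if
$\s_p^\ell=\s_q^\ell$, while $s[p-1]\ne s[q-1]$ and
$s[p+\ell]\ne s[q+\ell]$. Two repeats are \emph{interleaved} if their
positions can be represented by integers $(a_1,a_2)$ and $(b_1,b_2)$ with
\[
a_1<b_1\le a_2<b_2<a_1+G.
\]
Let $\linter(\s)$ be the largest $\ell$ for which $\s$ has two interleaved
repeats that are both of length at least $\ell$, or $0$ if it has no
interleaved repeats. Put $\lcrit(\s)=\linter(\s)+1$.

\begin{theorem}[Ukkonen \cite{Ukkonen}, Pevzner \cite{Pevzner}]
\label{thm:noiseless}
If $k\ge\lcrit(\s)$ and $\Rs_{k+1,0}(\sh)=\Rs_{k+1,0}(\s)$, then
$\sh=\s$.
\end{theorem}

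This classical theorem is quoted without proof in \cite{SCT}, and we use
it in the same way. For completeness, the Appendix proves it for the
circular definition of interleaving given above.

\section{Main Results}
\label{sec:main}

Erasures can make different substrings look alike, so an answer to
Question~\ref{q:main} for $D>0$ involves approximate repeats. With $d_H$
denoting Hamming distance, let
\begin{equation}
\label{eq:M}
M_\s(d,\ell)=\max_{\x\in\Sigma^\ell}
\bigl|\{u\in\ZG: d_H(\s_u^\ell,\x)\le d\}\bigr|.
\end{equation}
In the language of \cite{SCT}, this is the size of the largest
sub-multiset of $\Rs_{\ell,0}(\s)$ of radius at most $d$. As in the proof
given there, equal substrings at different positions are counted
separately. The critical read length is
\begin{equation}
\label{eq:lacrit}
\lacrit(\s,D)=\min_{k\ge\lcrit(\s)}\bigl(k+D\cdot M_\s(D,k+1)\bigr).
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{SCT}}]
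\label{thm:main}
Let $L>\lacrit(\s,D)$. For every erasure pattern satisfying (a) and (b),
the only sequence consistent with $\Rsd(\s)$ is $\s$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. As noted in
\cite{SCT}, its hypothesis may be checked on a candidate in place of the
unknown genome.

\begin{cor}[{\cite[Corollary~2]{SCT}}]
A sequence $\sh$ that is consistent with $\Rsd(\s)$ and satisfies
$L>\lacrit(\sh,D)$ is equal to $\s$.
\end{cor}

\begin{proof}
Both sequences can produce the given reads, so Theorem~\ref{thm:main}
applies with their roles exchanged.
\end{proof}

\section{Spectrum Error Correction}
\label{sec:proof}

Let $\x\in\Sigma^{k+1}$ and $0\le n<L-k$. A read $\rd$ \emph{matches $\x$
at offset $n$} if $r[n+j]\in\{x[j],\vep\}$ for $j=0,\dots,k$. Let
$N_n(\x)$ be the number of such reads in the multiset $\Rsd(\s)$. This
number depends on the reads alone.

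\begin{theorem}
\label{thm:spectrum}
Let $k\ge0$ satisfy
\begin{equation}
\label{eq:L}
L-k>D\cdot M_\s(D,k+1).
\end{equation}
Then for every $\sh$ consistent with $\Rsd(\s)$ and every
$\x\in\Sigma^{k+1}$,
\begin{equation}
\label{eq:min}
c_{\sh}(\x)=c_\s(\x)=\min_{0\le n<L-k}N_n(\x).
\end{equation}
\end{theorem}

The first equality in \eqref{eq:min} is Theorem~3 of \cite{SCT}. To deduce
Theorem~\ref{thm:main}, take a $k$ that attains the minimum in
\eqref{eq:lacrit}. It satisfies \eqref{eq:L}, so every consistent $\sh$
has the same $(k+1)$-spectrum as $\s$. Since $k\ge\lcrit(\s)$,
Theorem~\ref{thm:noiseless} gives $\sh=\s$.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Fix $\x$. If $\x$ occurs in $\sh$ at position $t$, then the read that
$\sh$ produces at position $t-n$ matches $\x$ at offset $n$. Therefore
\begin{equation}
\label{eq:over}
c_{\sh}(\x)\le N_n(\x)\quad\text{for every offset } n,
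\end{equation}
and the same holds with $\s$ in place of $\sh$.

Say that a position $u$ of $\s$ \emph{spoils} the offset $n$ if
$\rd_{u-n}$ matches $\x$ at offset $n$ although $\s_u^{k+1}\ne\x$. In that
case $r_{u-n}[n+j]$ is erased for every $j$ with $s[u+j]\ne x[j]$. This
has two consequences.
\begin{itemize}
\item By (a), $d_H(\s_u^{k+1},\x)\le D$. So at most $M_\s(D,k+1)$
positions spoil any offset.
\item By (b), applied to one base $s[u+j]\ne x[j]$, each of these
positions spoils at most $D$ offsets.
\end{itemize}
There are $L-k$ offsets, so by \eqref{eq:L} some offset $n$ is unspoiled
(see Fig.~\ref{fig:offsets}). For this $n$, the read $\rd_{u-n}$ matches
$\x$ at offset $n$ exactly when $\s_u^{k+1}=\x$, and hence
$N_n(\x)=c_\s(\x)$. With \eqref{eq:over}, this gives
\[
c_{\sh}(\x)\le\min_n N_n(\x)=c_\s(\x).
\]
Both $c_{\sh}$ and $c_\s$ sum to $G$ over $\Sigma^{k+1}$, so equality
holds for every $\x$.
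\end{proof}

\begin{figure}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
offset $n$ & 0 & 1 & 2 & 3 & \textbf{4} & 5 & 6\\
\midrule
position $u_1$ & $\times$ & & $\times$ & & & & \\
position $u_2$ & & $\times$ & & & & & $\times$\\
position $u_3$ & & & & $\times$ & & $\times$ & \\
\bottomrule
\end{tabular}
\caption{A schematic for one word $\x$, with $D=2$, $M_\s(D,k+1)=3$ and
$L-k=7$. Each row is a near-copy of $\x$ in $\s$, and crosses mark the
offsets it spoils. Six crosses cannot cover seven columns; here
$N_4(\x)=c_\s(\x)$.}
\label{fig:offsets}
\end{figure}

\section{Concluding Remarks}

The proof gives a direct meaning to the term $D\cdot M_\s(D,k+1)$: it
bounds the number of offsets that the adversary can spoil for one word.
Each of the two constraints is used once, and only for the true sequence.
Thus, with at most $D_1$ erasures per read and $D_2$ per base, the same
proof gives \eqref{eq:min} whenever $L-k>D_2\cdot M_\s(D_1,k+1)$, even if
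$\sh$ is allowed an arbitrary erasure pattern.

In \cite{SCT}, the corrected spectrum is read off from a consistent
assembly, which must first be found. Given a $k$ that satisfies
\eqref{eq:L}, formula \eqref{eq:min} makes that search unnecessary. The
first $k+1$ symbols of any read have at most $4^D$ completions, and at
least one of them has positive multiplicity. From each new word of
positive multiplicity, delete the first symbol and test the four ways of
appending a symbol. This reaches every length-$(k+1)$ substring of $\s$,
so at most $4^D+4G$ evaluations of \eqref{eq:min} give the whole
$(k+1)$-spectrum.

Our argument is specific to erasures, the model in which the theorems of
\cite{SCT} are stated and proved. That paper also mentions, without
proofs, variants for non-circular sequences and for substitution errors,
and we make no claim about them. A substitution can destroy a true match,
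so \eqref{eq:over} fails in that setting. It also fails when reads are
missing. It would be interesting to find a comparable formula for reads
sampled at random locations.

\appendix[Proof of Theorem~\ref{thm:noiseless}]

The idea is standard for Eulerian circuits: a wrong turn at a repeat
closes a loop too early. See \cite{OT} for a graph version.

Call positions $p$ and $q$ \emph{partners} if $\s_p^k=\s_q^k$ and
$s[p-1]\ne s[q-1]$, and call a position that has a partner a \emph{fork}.
Extend the two copies to the right until they differ, as they must since
$s[p+G-1]\ne s[q+G-1]$. This shows that partners form a repeat of length
at least $k$. Since $k>\linter(\s)$, no two such repeats are interleaved.
We obtain two facts.
\begin{itemize}
\item[(i)] A fork $p$ has just one partner, $\bar p$. Indeed, partners
$q_1,q_2$ with $p<q_1<q_2<p+G$ would give the interleaved repeats
$(q_2-G,p)$ and $(p,q_1)$.
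\item[(ii)] If a fork lies strictly inside one of the two arcs between
$p$ and $\bar p$, so does its partner. The partner is not an endpoint, by
(i), and a partner inside the other arc would give interleaved repeats.
\end{itemize}
By (i), the word $\s_p^k$ occurs only at $p$ and $\bar p$, because a third
occurrence would be a partner of one of them. So the \emph{marker}
$\e_p=\s_{p-1}^{k+1}$ of a fork $p$ occurs exactly once in $\s$, and
therefore exactly once in $\sh$.

Now read $\sh$ from right to left. Suppose that $\sh_t^k=\s_u^k$. The word
$\sh_{t-1}^{k+1}$ occurs in $\s$. Hence it equals $\s_{u-1}^{k+1}$, which
is not a marker, if $u$ is not a fork, and it equals $\e_u$ or
$\e_{\bar u}$ if $u$ is a fork. If there are no forks, applying this
repeatedly from any common length-$k$ substring gives $\sh=\s$.

Otherwise, for a fork $q$, let $q'$ be the nearest fork to its left. Shift
$\sh$ so that its copy of $\e_q$ lines up with the one in $\s$. By the
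previous paragraph, the two sequences agree leftwards as far as position
$q'$. The next marker of $\sh$ starts at $q'-1$ and is $\e_{f(q)}$, where
$f(q)$ is either $q'$ or the partner of $q'$. Every marker occurs once
around $\sh$, so iterating $f$ from any fork reaches all forks.

Suppose that $f(q)=\bar p$ for some fork $q$, where $p=q'$. Let $A$ be the
set of forks in the arc $(p,\bar p\,]$ that runs rightwards from $p$. Its
first element is $q$, and $f(q)\in A$. For any other $v\in A$, the fork
$v'$ lies strictly inside the arc, so $f(v)\in A$ by (ii). Thus iterating
$f$ from $q$ never reaches $p$, a contradiction.

It follows that $f(q)=q'$ for every fork $q$. Once one marker is lined up,
so is the next, and the agreement continues around the circle. Hence
$\sh=\s$. \hfill$\square$

\end{document}
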